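# The Loss of Absorbing Discrete Diffusion Is a Rejection Test: Near-Lossless Sampling with About √d Network Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

An absorbing discrete diffusion model certifies its likelihood through a denoising loss. That certificate belongs to a sampler that spends one network evaluation on each of the $d$ tokens. We show that a sublinear number of evaluations can earn the same certificate. The equivalence between the diffusion loss and the any-order autoregressive loss lets one evaluation estimate, without bias, the log-likelihood of a whole block of tokens. We build a rejection sampler from such estimates. Suppose that log-probabilities vary in a bounded range, and that unmasking one token moves those of the other positions by at most $\kappa$ in total. Then $\sqrt{\kappa d}\,(d/\varepsilon)^{o(1)}$ evaluations attain the likelihood bound within $\varepsilon$ nats on every string. With exact conditionals, every string receives its true probability up to a factor $e^{\pm\varepsilon}$. For this last guarantee, we prove that $\sqrt{\kappa d}$ is optimal up to subpolynomial factors when the network has finite precision. In total variation, $d^{1/2+o(1)}$ evaluations suffice for all spectrally independent distributions with bounded marginals.

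## 1 Introduction

Absorbing discrete diffusion generates a string by gradually replacing mask tokens (Austin et al., 2021; Lou et al., 2024). One evaluation of the network predicts all masked positions, so one hopes to generate $d$ tokens with far fewer than $d$ function evaluations (NFEs).

The obstacle is that the network returns only marginals. Unmasking several tokens independently discards their dependence. The resulting error bounds are small with $o(d)$ steps when the total correlation, or a variant of it, is sublinear (Li & Cai, 2025; Chen et al., 2025; Dmitriev et al., 2026). This already fails when each token depends on just one other. Speculative methods remove the error and need few parallel rounds (Anari et al., 2024; 2025). However, they verify a draft one conditional at a time, so their total NFEs remain at least linear. To our knowledge, the following question has remained open:

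> When dependence is extensive and its structure is unknown, can a whole string be sampled almost losslessly with $o(d)$ evaluations in total? If so, how many are needed?

Some assumption is necessary, because sharp phase transitions can force nearly linear cost (Chen & Wang, 2026). We answer the question for networks of bounded influence.

Our starting point is the work of Ou et al. (2025). They showed that the concrete score reduces to time-independent conditionals of the clean data, and that the diffusion loss equals the any-order autoregressive loss. They use this identity for training and evaluation. We use it inside the sampler. Time independence lets us remask a drafted block at any rate and query the same network. The identity then turns a few such queries into a test of the entire block.

Our contributions are as follows.

- **A fast sampler with the same certificate.** With $\sqrt{\kappa d}\,(d/\varepsilon)^{o(1)}$ NFEs, the negative log-likelihood of every string is at most its loss plus $\varepsilon$. The conditionals of the network need not be mutually consistent (Theorem 1).
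- **A matching lower bound.** Pointwise accurate sampling requires $\widetilde\Omega(\sqrt{\kappa d})$ NFEs at any polynomial precision (Theorem 2).
- **A spectral condition for total variation.** Bounded conditional covariances and bounded marginals give $d^{1/2+o(1)}$ NFEs (Theorem 3).

## 2 Background

### 2.1 Time-independent denoisers

A *state* is a string $\rho\in(\{1,\dots,N\}\cup\{[\mathbf M]\})^d$. For a set $S$ of masked positions, $\rho+y_S$ is the state obtained by writing $y_i$ at each $i\in S$.

A *denoiser* $c$ has a family of *valid* states, which contains the fully masked state and is closed under masking. One evaluation at a valid $\rho$ returns a probability vector $c_i(\cdot\mid\rho)$ for every masked $i$. The entry $c_i(v\mid\rho)$ is positive exactly when writing $v$ at position $i$ gives a valid state. An evaluation at an invalid state reports that it is invalid.

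For a softmax network, all states are valid. For the *exact denoiser* of a distribution $p$, the valid states are those of positive probability, and $c_i(v\mid\rho)=p(X_i=v\mid\rho)$. By Theorem 1 of Ou et al. (2025), this is the concrete score up to a known function of time. We call $c$ *$\tau$-accurate* for $p$ if it has the same valid states as the exact denoiser and each entry is within a factor $e^{\pm\tau}$ of the exact one.

### 2.2 The loss and the any-order identity

Let $x_\lambda$ be obtained by masking each token of a valid string $x$ independently with probability $\lambda$. The denoising loss is
$$\mathcal L(x)=\int_0^1\frac1\lambda\,\mathbb E\sum_{i\text{ masked in }x_\lambda}-\log c_i(x_i\mid x_\lambda)\,d\lambda .$$

The first equality below is due to Uria et al. (2014) and Hoogeboom et al. (2022). The second is the Beta integral of Ou et al. (2025).

**Lemma 1** (Any-order identity). *Let $|B|=b$, and let $f(i,S)$ be a real number for each $S\subset B$ and $i\in B\setminus S$. Let $\pi$ be a uniform ordering of $B$ and $T_j$ a uniform $j$-subset. Let $T^\lambda$ contain each element independently with probability $\lambda$. Then*
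$$\mathbb E\sum_{t=1}^b f(\pi_t,\pi_{<t})=\sum_{j=1}^b\frac1j\,\mathbb E\sum_{i\in T_j}f(i,B\setminus T_j)=\int_0^1\frac1\lambda\,\mathbb E\sum_{i\in T^\lambda}f(i,B\setminus T^\lambda)\,d\lambda .$$

*Proof.* Given the set of the last $j$ entries of $\pi$, the entry $\pi_{b-j+1}$ is uniform in that set. Also, $\int_0^1\binom bj\lambda^{j-1}(1-\lambda)^{b-j}d\lambda=1/j$. ∎

Thus $\mathcal L(x)$ is the autoregressive negative log-likelihood averaged over all orders. By Jensen's inequality, the sampler that unmasks one uniformly chosen position per evaluation outputs $x$ with probability at least $e^{-\mathcal L(x)}$. This is the certificate that we want to keep.

## 3 Rejection sampling with the denoising loss

Section 3.1 describes the sampler and Section 3.2 gives its pointwise guarantee. Section 3.3 states the lower bound, and Section 3.4 treats total variation.

### 3.1 Testing a block by remasking it

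Fix a valid state $\rho$ and write $q_i=c_i(\cdot\mid\rho)$. For tokens $y$ on masked positions, define
$$g(i,S)=\log\frac{c_i(y_i\mid\rho+y_S)}{q_i(y_i)}$$
if $\rho+y_{S\cup\{i\}}$ is valid, and $g(i,S)=0$ otherwise. For a block $B$ of $b$ masked positions, put
$$W_j=\sum_{i\in T_j}g(i,B\setminus T_j),\qquad R=\exp\Big(\sum_{j=1}^b\frac1j\,\mathbb E[W_j\mid B,y]\Big).$$
We set $R=0$ if the draft $\rho+y_B$ is invalid.

A copy of $W_j$ costs one evaluation: remask $j$ random tokens of the draft and read off their log-probabilities. For an exact denoiser, Lemma 1 and the chain rule give
$$R=\frac{p(y_B\mid\rho)}{\prod_{i\in B}q_i(y_i)}.$$
This is the ratio that rejection sampling needs. To pass from estimates of $\log R$ to an estimate of $R$, we use the Poisson product estimator (see Beskos et al., 2006).

Given $\varepsilon\in(0,1]$ and $\gamma\ge1$, set
$$\delta=\frac{\varepsilon}{20d},\qquad \Lambda=\log\frac1\delta,\qquad H=\sum_{j=1}^d\frac1j,\qquad \theta=\big\lceil\sqrt{\Lambda/\gamma}\,\big\rceil,$$
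$$h=5\Lambda,\qquad U=2\delta^{-2/\theta},\qquad a=(\theta+1)^2h^2H .$$
Write $[w]_h$ for $w$ clipped to $[-h,h]$. One further parameter $A\ge4$ controls the block size.

**Algorithm 1.** Start from the fully masked state. While $m\ge1$ positions are masked, run the following *stage*.

1. Set $b=\max\{1,\lfloor\sqrt{m/A}\rfloor\}$. Evaluate and cache $q_i=c_i(\cdot\mid\rho)$.
2. Draw a uniform set $B$ of $b$ masked positions and independent tokens $y_i\sim q_i$. If $\rho+y_B$ is invalid, repeat this step.
3. Independently for $j=1,\dots,b$, draw a Poisson$(a/j)$ number of independent copies of $W_j$. Let $\widehat R$ be the product of $1+[W]_h/a$ over all the copies $W$.
4. With probability $\min\{1,\widehat R/U\}$, set $\rho\leftarrow\rho+y_B$ and end the stage. Otherwise return to step 2.

We write $\nu$ for the law of the output.

### 3.2 Attaining the likelihood bound

Let $\rho'$ be a valid state obtained from $\rho$ by unmasking. For $i$ masked in $\rho'$, let
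$$\Delta_i(\rho,\rho')=\max_{v:\;c_i(v\mid\rho')>0}\Big|\log\frac{c_i(v\mid\rho')}{c_i(v\mid\rho)}\Big|.$$

**Definition.** Let $\kappa,\gamma\ge1$. A denoiser is *$(\kappa,\gamma)$-regular* if $\Delta_i(\rho,\rho')\le\gamma$ always holds, and $\sum_i\Delta_i(\rho,\rho')\le\kappa$ whenever $\rho'$ has exactly one more unmasked token than $\rho$.

The positions that a token influences may change with the context, so there need not be a fixed dependency graph. Hard constraints are allowed.

**Theorem 1** (Near-lossless sampling, proof in Appendix B). *Let $c$ be $(\kappa,\gamma)$-regular and take $A=4\kappa e^{(\theta+2)\gamma}$. The expected number of evaluations made by Algorithm 1 is at most*
$$\sqrt{\kappa d}\;\exp\!\big(O(\gamma+\sqrt{\gamma\Lambda})\big),$$
*with an absolute implied constant. The output is always valid, and the following hold.*

*(a) Every valid string $x$ satisfies $-\log\nu(x)\le\mathcal L(x)+\varepsilon$.*

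*(b) If $c$ is $\tau$-accurate for $p$, then $e^{-\varepsilon-2d\tau}p(x)\le\nu(x)\le e^{\varepsilon+2d\tau}p(x)$ for every $x$.*

The cost has no separate dependence on the vocabulary size. For constant $\gamma$ and inverse polynomial $\varepsilon$, it is $\sqrt{\kappa d}\cdot d^{o(1)}$. This is sublinear whenever $\kappa\le d^{1-\Omega(1)}$.

Averaging (a) over any data distribution $p$ on valid strings gives
$$\mathrm{KL}(p\,\|\,\nu)\le\mathbb E_{x\sim p}\big[\mathcal L(x)+\log p(x)\big]+\varepsilon .$$
The error is therefore at most the excess training loss plus $\varepsilon$, with no further assumption on the data.

### 3.3 A matching lower bound

**Theorem 2** (Optimality, proof in Appendix C). *There is an absolute constant $C$ with the following property. Let $C\le\kappa\le d$ and $0<\tau\le1/d$. Suppose that a sampler's output law satisfies $\nu(x)\le e^{1/4}p(x)$ for all $x$, whenever it is given a $(\kappa,2)$-regular denoiser that is $\tau$-accurate for $p$. Then on some such denoiser, with vocabulary size $\Theta(\kappa)$, it makes*
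$$\Omega\Big(\frac{\sqrt{\kappa d}}{\log(1/\tau)}\Big)$$
*evaluations in expectation.*

The sampler may be adaptive and may query arbitrary states. Take $\tau=d^{-r}$ for any fixed $r\ge2$. Theorems 1 and 2 then determine the complexity of pointwise accurate sampling as $\sqrt{\kappa d}\cdot d^{\pm o(1)}$, over the whole range $C\le\kappa\le d$.

### 3.4 Total variation under spectral independence

For typical strings, influences of opposite signs cancel. Total variation can therefore be controlled by a spectral quantity, which may be much smaller than $\kappa$. The covariance bound below follows from spectral independence (Anari et al., 2020).

**Theorem 3** (Spectral condition, proof in Appendix D). *Let $\eta,\gamma\ge1$, and let $c$ be the exact denoiser of $p$. Suppose that every nonzero $c_i(v\mid\rho)$ is at least $e^{-\gamma}$. Suppose also that, for every valid $\rho$, the covariance matrix of the one-hot encoding of $X\sim p(\cdot\mid\rho)$ has operator norm at most $\eta$. For a suitable $A$, Algorithm 1 satisfies $d_{\mathrm{TV}}(\nu,p)\le\varepsilon$, and its expected number of evaluations is at most*
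$$\eta\sqrt d\;\exp\!\big(O(\gamma+\sqrt{\gamma\Lambda})\big).$$

## 4 Examples

**Hidden copies.** Split the positions into unknown pairs, and let each pair carry two copies of an independent fair bit. The exact denoiser is $(1,1)$-regular, and the total and dual total correlations both equal $(d/2)\log2$. The usual $n$-step sampler unmasks each position at a uniformly random step, so its output is valid with probability $(1-1/2n)^{d/2}$. It needs $n=\Omega(d)$ for constant accuracy. Its expected cost with caching, $n(1-(1-1/n)^d)$ by Ou et al. (2025), is then also $\Omega(d)$. Algorithm 1 uses $d^{1/2+o(1)}$ evaluations.

**Spin systems on unknown graphs.** Suppose that nonzero conditional probabilities are at least $e^{-\gamma}$. Then $\Delta_i$ is at most $e^\gamma$ times the total variation change at position $i$, so bounded total influence implies regularity. This covers the hard-core model on bounded-degree graphs at any fixed fugacity below the uniqueness threshold (Chen, Liu & Vigoda, 2020). The sampler is not given the graph.

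## 5 Related work

**Independent unmasking.** Caching (Ou et al., 2025; Sahoo et al., 2024) and first-hitting sampling (Zheng et al., 2025) cap the cost at about $d$ evaluations. Li & Cai (2025), Lavenant & Zanella (2025), Chen et al. (2025) and Dmitriev et al. (2026) bound the error of faster schedules by measures of dependence. Feng et al. (2025) show that sequence-level correctness can require linearly many steps of the standard sampler. Kawata et al. (2026) probe the model to unmask in parallel when the dependence is a hidden forest. We assume no graphical structure.

**Speculative sampling.** For arbitrary distributions, Anari et al. (2024; 2025) obtain $\widetilde O(d^{2/3})$ and then $\widetilde O(\sqrt d)$ parallel rounds. Drafting from the model's own marginals is their idea. Guo & Ermon (2025) verify a draft in one pass, using an architecture that also computes joint likelihoods. We count total evaluations of a network that returns only marginals.

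**High-accuracy diffusion sampling.** The closest method is that of F. Chen et al. (2026) for Gaussian diffusions. They run rejection sampling with unbiased estimates of a log-density ratio obtained from scores. Neither that principle, the Poisson estimator, nor Lemma 1 is new. Our contributions are the use of the any-order identity to test many tokens with few evaluations, the resulting sublinear bounds, and the matching lower bound.

## 6 Conclusion

The identity that equates absorbing diffusion with any-order autoregression also verifies drafts. Under bounded influence, it lowers the cost of near-lossless sampling from $d$ to about $\sqrt{\kappa d}$ evaluations, which is optimal for pointwise accuracy.

**Limitations.** The sampler needs upper bounds on the regularity parameters, and it is not exactly lossless. Its overhead is subpolynomial in $d/\varepsilon$ but exponential in $\gamma$, and we make no claim of a practical speedup. Theorem 2 concerns pointwise accuracy at finite precision. We do not know whether the exponent $1/2$ in Theorem 3 is optimal.

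## Appendix A: Properties of one stage

Fix a valid state $\rho$. Let $\alpha(B,y)$ be the probability that the draft $(B,y)$ is accepted, so $\alpha=0$ for invalid drafts. Let $\bar\alpha(\rho)$ be its mean over uniform $B$ and $y\sim q$. Define
$$\widetilde R=\exp\Big(\sum_{j=1}^b\frac1j\,\mathbb E\big[[W_j]_h\mid B,y\big]\Big),\qquad \xi=\sum_{j=1}^b\frac1j\,\mathbb E\big[(|W_j|-h)_+\mid B,y\big].$$

We repeatedly use $H\le d$ and $d\delta\le1/20$. If $b\ge2$, then $b^2\le m/A$ and $m-b\ge m/2$. If $b=1$, then $W_1=0$, and the stage draws one token exactly from $q_i$.

**Lemma 2** (Acceptance probability). *For a valid draft, $|\log(\widetilde R/R)|\le\xi$ and*
$$\frac{\widetilde R}{1+e(\widetilde R/U)^\theta}\le U\alpha\le\widetilde R .$$

*Proof.* The first claim follows from $|w-[w]_h|=(|w|-h)_+$.

Condition on $(B,y)$. A product of a Poisson$(r)$ number of independent copies of $Y$ has mean $\exp(r(\mathbb EY-1))$. Hence $\mathbb E\widehat R=\widetilde R$.

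Put $u=[W_j]_h/a$. Since $(\theta+1)|u|\le1/2$, every factor of $\widehat R$ is positive, and
$$(1+u)^{\theta+1}\le1+(\theta+1)u+(\theta+1)^2u^2 .$$
The same Poisson formula gives
$$\mathbb E\widehat R^{\theta+1}\le\widetilde R^{\theta+1}\exp\big((\theta+1)^2h^2H/a\big)=e\widetilde R^{\theta+1}.$$

Now $U\alpha=\mathbb E\min\{\widehat R,U\}\le\widetilde R$. For the other direction, use $\min\{r,U\}\ge r/(1+(r/U)^\theta)$ and Cauchy–Schwarz:
$$U\alpha\ge\frac{(\mathbb E\widehat R)^2}{\mathbb E\widehat R+U^{-\theta}\,\mathbb E\widehat R^{\theta+1}}\ge\frac{\widetilde R}{1+e(\widetilde R/U)^\theta}.\qquad∎$$

**Lemma 3** (Cost). *If $U\bar\alpha(\rho)\ge1/4$ at every stage, the expected number of evaluations is at most $\sqrt{Ad}\,\exp(O(\sqrt{\gamma\Lambda}))$.*

*Proof.* We have $b\ge\frac12\sqrt{m/A}$. A stage therefore decreases $\sqrt m$ by at least $b/(2\sqrt m)\ge1/(4\sqrt A)$, and there are at most $4\sqrt{Ad}$ stages.

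Testing one draft costs at most $1+aH$ evaluations in expectation. By Wald's identity, a stage costs at most $1+4U(1+aH)$. Finally, $U\le2e^{2\sqrt{\gamma\Lambda}}$ and $aH=O(\Lambda^5)$. ∎

## Appendix B: Proof of Theorem 1

The proof has three steps. We show that a random block contains little interaction, whatever its tokens are. We deduce that a stage accepts almost proportionally to $R$. We then multiply over stages and recognize the loss.

### B.1 A random block contains little interaction

Fix a valid $\rho$ and arbitrary tokens $y$ on all $m$ masked positions. Let $\pi$ be a uniform ordered $b$-tuple of distinct masked positions, and let $B$ be its underlying set. Put
$$D=\sum_{t=1}^b|g(\pi_t,\pi_{<t})|,\qquad \bar D=\mathbb E[D\mid B].$$

**Lemma 4** (Exponential moments). *With $s=\theta+2$, each of $\mathbb Ee^{sD}$, $\mathbb Ee^{s\bar D}$ and $\mathbb Ee^{s|W_j|}$ is at most $2$.*

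*Proof.* The case $b=1$ is trivial, so let $b\ge2$. Regularity gives $|g(i,S)|\le\gamma$. Telescoping along any ordering of $S$ gives $\sum_{i\notin S}|g(i,S)|\le\kappa|S|$, where $i$ ranges over all masked positions outside $S$.

Given $\pi_{<t}$, the position $\pi_t$ is uniform among at least $m/2$ candidates. Each term of $D$ thus has conditional mean at most $2\kappa b/m$. Since $\gamma\ge1$, convexity gives $e^{su}\le1+e^{s\gamma}u$ on $[0,\gamma]$. Successive conditioning yields
$$\mathbb Ee^{sD}\le\exp\big(2\kappa e^{s\gamma}b^2/m\big)\le e^{1/2}<2 .$$
The bound for $\bar D$ follows by Jensen's inequality.

For $W_j$, take $T_j$ to be the last $j$ entries of $\pi$. Apply the same argument to the terms $|g(\pi_t,\pi_{\le b-j})|$ with $t>b-j$. ∎

### B.2 The error of one stage

Define
$$\varphi(B,y)=\xi e^{\bar D}+eU^{-\theta}e^{(\theta+1)\bar D}.$$

**Lemma 5** (Relative error). *For each fixed $y$, $\mathbb E_B\varphi\le\delta$. For a valid draft,*
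$$e^{-\varphi}\le\frac{U\alpha}{R}\le1+\varphi\qquad\text{and}\qquad|U\alpha-R|\le\varphi .$$

*Proof.* Lemma 1 with $f=|g|$ gives $\sum_jj^{-1}\mathbb E[|W_j|\mid B]\le\bar D$. Hence $\xi$ and $|\log\widetilde R|$ are at most $\bar D$, and so is $|\log R|$ for a valid draft. Lemma 2 now gives
$$\log\frac{U\alpha}R\ge-\xi-eU^{-\theta}e^{\theta\bar D}\ge-\varphi,\qquad\frac{U\alpha}R\le e^\xi\le1+\xi e^{\xi}\le1+\varphi,$$
$$|U\alpha-R|\le|\widetilde R-R|+eU^{-\theta}\widetilde R^{\theta+1}\le\varphi .$$

Since $u_+^2\le2e^u$, Lemma 4 gives $\mathbb E(|W_j|-h)_+^2\le4e^{-h}$. By the inequalities of Minkowski and Jensen, $\|\xi\|_2\le2He^{-h/2}$. Cauchy–Schwarz and Lemma 4 then give
$$\mathbb E_B\varphi\le2\sqrt2\,He^{-h/2}+2eU^{-\theta}\le3d\delta^{5/2}+6\delta^2\le\delta.\qquad∎$$

**Lemma 6** (Normalization). *Let $Z(\rho)=\mathbb ER$, with $B$ uniform and $y\sim q$. Then $1/2\le Z(\rho)\le1$ and $|U\bar\alpha(\rho)-Z(\rho)|\le\delta$.*

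*Proof.* Draw $y\sim q$ on all masked positions, independently of $B$. The last claim follows from Lemma 5, since $\alpha=R=0$ on invalid drafts.

Let $R_\pi=\exp\sum_tg(\pi_t,\pi_{<t})$ for valid drafts, and $R_\pi=0$ otherwise. For fixed $\pi$, the quantity $R_\pi\prod_{i\in B}q_i(y_i)$ is the autoregressive probability of $y_B$ in the order $\pi$. Hence $\mathbb ER_\pi=1$.

Lemma 1 and Jensen's inequality give $R\le\mathbb E[R_\pi\mid B,y]$, so $Z\le1$. On valid drafts, $R_\pi^2/R\le e^{2D+\bar D}$. By Cauchy–Schwarz, Hölder's inequality and Lemma 4 with $s\ge3$,
$$1=(\mathbb ER_\pi)^2\le Z\cdot\mathbb Ee^{2D+\bar D}\le2Z.\qquad∎$$

Lemma 6 supplies the hypothesis of Lemma 3. Since $\theta\gamma\le\gamma+\sqrt{\gamma\Lambda}$, the cost bound of Theorem 1 follows.

### B.3 Multiplying over stages

The block sizes $b_1,\dots,b_K$ are deterministic, and $K\le d$. Fix a valid string $x$. Let $(B_1,\dots,B_K)$ be a uniform ordered partition of the positions with these sizes. Let $\rho_k$ be the state that shows $x$ on $B_1\cup\dots\cup B_{k-1}$. Write $R_k,\alpha_k,\varphi_k$ for the quantities attached to the draft $x_{B_k}$ at $\rho_k$, and set
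$$G_k=R_k\prod_{i\in B_k}c_i(x_i\mid\rho_k).$$
Summing over all sequences of accepted blocks gives
$$\nu(x)=\mathbb E\prod_{k=1}^KG_k\cdot\frac{U\alpha_k}{R_k}\cdot\frac1{U\bar\alpha(\rho_k)}.\tag{1}$$

**Part (a).** By Lemma 1, $\log G_k$ is the autoregressive log-likelihood of $x_{B_k}$ given $\rho_k$, averaged over the orders of $B_k$. Concatenating independent uniform orders of the blocks gives a uniform order of all $d$ positions. A second use of Lemma 1 shows that$$\sum_k\mathbb E\log G_k=-\mathcal L(x).$$
Apply Jensen's inequality to (1), followed by Lemmas 5 and 6:
$$\log\nu(x)\ge-\mathcal L(x)-\sum_k\mathbb E\varphi_k-K\log(1+\delta)\ge-\mathcal L(x)-2d\delta .$$
This proves (a).

**Part (b).** Accuracy gives $\mathcal L(x)\le-\log p(x)+d\tau$, so the lower bound follows from (a).

For every draft at $\rho_k$, accuracy also places $R\prod_{i\in B}q_i(y_i)$ within a factor $e^{\pm b_k\tau}$ of $p(y_B\mid\rho_k)$. Consequently $\prod_kG_k\le e^{d\tau}p(x)$ and $Z(\rho_k)\ge e^{-b_k\tau}$.

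Lemma 6 gives $U\bar\alpha\ge(1-2\delta)Z$. Lemma 5 and successive conditioning give $\mathbb E\prod_k(1+\varphi_k)\le(1+\delta)^K$. Substituting into (1),
$$\nu(x)\le e^{2d\tau}\Big(\frac{1+\delta}{1-2\delta}\Big)^dp(x)\le e^{2d\tau+4d\delta}p(x)\le e^{2d\tau+\varepsilon}p(x).$$
Invalid strings have $\nu(x)=p(x)=0$. ∎

## Appendix C: Proof of Theorem 2

We halve the probability of a Hamming ball of unknown radius. The denoiser reveals this only in a narrow window of states, which the sampler must find.

### C.1 The distributions

Let $2\le N\le d$. For a string $z$ and an integer $k\in[0.8d,0.9d]$, let $p_{z,k}$ be the following distribution. Give weight $1/2$ to the strings that agree with $z$ in at least $k$ positions, give weight $1$ to all others, and normalize.

Suppose that $\rho$ has $m$ masks and $n$ unmasked agreements with $z$. The mean weight of its completions is
$$F(\rho)=1-\tfrac12\Pr\big[n+\mathrm{Bin}(m,1/N)\ge k\big]\in[\tfrac12,1].$$
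If $\rho'$ is obtained by writing $v$ at position $i$, then
$$p_{z,k}(X_i=v\mid\rho)=\frac{F(\rho')}{NF(\rho)}\in\Big[\frac1{2N},\frac2N\Big].$$

**Lemma 7** (Influence). *There is an absolute constant $C_1\ge1$ such that the exact denoiser of $p_{z,k}$ satisfies $\sum_i\Delta_i\le C_1N$ for each single unmasking.*

*Proof.* Let $m\ge2$ and put $f(r)=1-\frac12\Pr[n+r+\mathrm{Bin}(m-2,1/N)\ge k]$. Let $\Phi(s,t)=\mathbb Ef(Y_s+Y'_t)$, where $Y_s$ and $Y'_t$ are independent Bernoulli variables with means $s$ and $t$.

When one position is unmasked, a log-probability at another position changes by a mixed second difference of $\log\Phi$. In this difference, each argument moves from $1/N$ to $0$ or $1$. Since $\Phi\ge1/2$, the change is at most
$$\sup|\partial_s\partial_t\log\Phi|\le2\|\nabla^2f\|_\infty+4\|\nabla f\|_\infty^2,$$
where $\nabla$ is the forward difference.

The binomial variable has variance $\sigma^2\ge(m-2)/(2N)$. Its characteristic function has modulus at most $e^{-2\sigma^2u^2/\pi^2}$ for $|u|\le\pi$. By Fourier inversion, its mass function is $O(1/\sigma)$, and the differences of its mass function are $O(1/\sigma^2)$.

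The displayed bound is thus $O(N/(m-2))$ for $m>2$, and it is always $O(1)$. Summing over the $m-1$ remaining positions proves the lemma. ∎

### C.2 The denoisers

Put $s_z(\rho)=n+m/N$, the expected number of agreements in a uniform completion of $\rho$. For a large absolute constant $C_2$, put
$$w=C_2\sqrt{d/N}\,\log(1/\tau).$$
Let $c_{z,k}$ return the exact conditionals of $p_{z,k}$ when $|s_z(\rho)-k|\le w$, and uniform vectors otherwise.

Suppose that $|s_z(\rho)-k|>w$. One unmasking changes $s_z$ by at most $1$, and all binomial variances involved are at most $d/N$. By Bernstein's inequality, the values of $F$ at $\rho$ and at its one-token extensions are all within $\tau/10$ of one constant, either $1/2$ or $1$. Hence $c_{z,k}$ is $\tau$-accurate for $p_{z,k}$.

Its entries lie in $[1/(2N),2/N]$, so $\Delta_i\le\log4<2$. By Lemma 7, its total influence is at most $C_1N+2d\tau\le C_1N+2$. Take $N=\lfloor(\kappa-2)/C_1\rfloor$, which lies in $[2,d]$ when $C$ is large. Then $c_{z,k}$ is $(\kappa,2)$-regular.

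### C.3 Counting queries

Run the sampler on the exact denoiser of the uniform distribution. Let $X$ be its output and $Q$ its number of evaluations. Draw $k$ independently and uniformly from the integers in $[0.8d,0.9d]$. There are at least $d/20$ of them.

Let $\mathcal E$ be the event that no queried state $\rho$ has $|s_X(\rho)-k|\le w$. Given the run, each query excludes at most $2w+1$ values of $k$. Therefore
$$\Pr[\mathcal E]\ge1-\frac{20(2w+1)}{d}\,\mathbb EQ .$$

On $\mathcal E\cap\{X=z\}$, a run on $c_{z,k}$ with the same random choices receives the same answers and also outputs $z$. Writing $\nu_{z,k}$ for the output law on $c_{z,k}$, we obtain
$$\Pr[\mathcal E]\le\sum_z\mathbb E_k\,\nu_{z,k}(z)\le e^{1/4}\sum_z\mathbb E_k\,p_{z,k}(z)\le\frac{e^{1/4}}{2-\Pr[\mathrm{Bin}(d,1/N)\ge0.8d]}\le\frac23 .$$
The last step holds because $N\ge2$ and $d\ge C$ is large. Hence
$$\mathbb EQ\ge\frac{d}{60(2w+1)}=\Omega\Big(\frac{\sqrt{\kappa d}}{\log(1/\tau)}\Big).\qquad∎$$

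## Appendix D: Proof of Theorem 3

Set
$$\zeta=\eta e^\gamma,\qquad \ell=6\Lambda+\gamma,\qquad A=128(\theta+1)^2e^{\theta\gamma}\zeta^2\ell .$$
Stages with $b=1$ are exact, so fix a stage with $b\ge2$. Let $\pi$ be a uniform ordered $b$-tuple of masked positions. Under $\mathsf P$, its tokens are drawn from $p(\cdot\mid\rho)$. Under $\mathsf Q$, they are drawn independently from the $q_i$. Then $R=d\mathsf P/d\mathsf Q$.

We first show that the marginals move only diffusively during a block. We then bound the tails of $R$ and $W_j$, and finally apply Lemma 2.

### D.1 Movement of the marginals

Let $\rho_t=\rho+y_{\pi_{\le t}}$. Let $\mu_t\in\mathbb R^{dN}$ be the conditional mean of the one-hot encoding given $\rho_t$. If $\rho_t$ is invalid, set $\mu_t=\mu_{t-1}$. Put $V=32\zeta^2b\ell$.

**Lemma 8.** *Under each of $\mathsf P$ and $\mathsf Q$, we have $\max_{t\le b}\|\mu_t-\mu_0\|_2^2\le V$ with probability at least $1-2e^{-\ell}$.*

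*Proof.* Suppose that $\rho_{t-1}$ is valid, with covariance matrix $\Sigma$ and marginals $c_i$. Let $\mathbf e_{i,v}$ be the standard basis vectors. Writing a token $v$ with $c_i(v)>0$ at position $i$ changes the mean by $\Sigma\mathbf e_{i,v}/c_i(v)$. This has norm at most $\zeta$.

Since $\sum_v\Sigma\mathbf e_{i,v}=0$, the increments have zero conditional mean under $\mathsf P$. Under $\mathsf Q$, their conditional mean is
$$\frac1{m-t+1}\;\Sigma\!\!\sum_{i\text{ masked},\ v:\,c_i(v)>0}\!\!\frac{q_i(v)-c_i(v)}{c_i(v)}\,\mathbf e_{i,v}.$$
Its norm is at most $2\zeta\|\mu_{t-1}-\mu_0\|_2/m$. Our choice of $A$ gives $2\zeta b/m\le1/2$. Under either law, it follows that
$$\max_t\|\mu_t-\mu_0\|_2\le2\max_t\|Y_t\|_2,$$
where $Y$ is the martingale part of $\mu_t-\mu_0$. The increments of $Y$ have norm at most $2\zeta$.

A Hilbert-space martingale that starts at zero and has $b$ increments of norm at most $r$ satisfies $\Pr[\max_t\|Y_t\|\ge u]\le2e^{-u^2/(2br^2)}$ (Pinelis, 1994, Theorem 3.5). Take $r=2\zeta$ and $u^2=V/4$. ∎

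### D.2 Tail bounds

**Lemma 9.** *With $R_0=\delta^{-1/\theta}$, we have $\mathsf P(R>R_0)\le3\delta$ and $\mathbb E_{\mathsf Q}\,\xi\le\delta^4/2$.*

*Proof.* Let $c_i$ be a marginal at a valid extension of $\rho$. Its support lies in that of $q_i$, and $c_i/q_i\le e^\gamma$ there. Taylor expansion of $r^{\theta+1}$ at $r=1$ gives
$$\sum_{v:\,q_i(v)>0}q_i(v)\Big(\frac{c_i(v)}{q_i(v)}\Big)^{\theta+1}\le1+(\theta+1)^2e^{\theta\gamma}\|c_i-q_i\|_2^2 .$$

Under $\mathsf P$, we have $R=\prod_te^{g(\pi_t,\pi_{<t})}$. When $\|\mu_{t-1}-\mu_0\|_2^2\le V$, the $\theta$-th power of the $t$-th factor has conditional mean at most $1+2(\theta+1)^2e^{\theta\gamma}V/m$. Let $\mathcal G$ be the event in Lemma 8. Successive conditioning gives
$$\mathbb E_{\mathsf P}\big[R^\theta\mathbf 1_{\mathcal G}\big]\le\exp\big(2(\theta+1)^2e^{\theta\gamma}bV/m\big)\le e^{1/2}.$$
Markov's inequality yields $\mathsf P(R>R_0)\le2\delta+2e^{-\ell}\le3\delta$.

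Now work under $\mathsf Q$. Let $T_j$ be the last $j$ entries of $\pi$, put $S=\pi_{\le b-j}$, and condition on $\rho_{b-j}$. If this state is invalid, then $W_j=0$. Otherwise, let $c_i$ be its marginals, and let $r_i$ be the $q_i$-mass of the tokens with $c_i(v)=0$. For $y_i\sim q_i$,
$$\mathbb Ee^{g(i,S)}=1+r_i,\qquad\mathbb Ee^{-g(i,S)}=1-r_i+\sum_{v:\,c_i(v)>0}\frac{(q_i(v)-c_i(v))^2}{c_i(v)}.$$
Both are at most $1+e^\gamma\|c_i-q_i\|_2^2$.

If $\|\mu_{b-j}-\mu_0\|_2^2\le V$, successive conditioning therefore bounds the conditional means of $e^{W_j}$ and $e^{-W_j}$ by $\exp(2e^\gamma bV/m)\le2$. In every case, $|W_j|\le d\gamma$. Using $u_+\le e^u$ and Lemma 8,
$$\mathbb E_{\mathsf Q}\,\xi\le H\big(4e^{-h}+2d\gamma e^{-\ell}\big)\le4d\delta^5+2d^2\delta^6\le\delta^4/2.\qquad∎$$

### D.3 Completing the proof

Consider a valid draft with $\xi\le\delta$. Lemma 2 gives $|\widetilde R-R|\le2\delta R$ and $0\le U\alpha\le\widetilde R\le2R$. In particular, $|U\alpha-R|\le R$. If also $R\le R_0$, then
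$$\widetilde R-U\alpha\le e\widetilde R\,(2R_0/U)^\theta\le6\delta R .$$

When $\xi>\delta$, we use only $0\le U\alpha\le U$ and $R_0\le U$. In all cases,
$$|U\alpha-R|\le8\delta R+U\,\mathbf 1_{\{\xi>\delta\}}+R\,\mathbf 1_{\{R>R_0\}}.$$
Since $U\le2\delta^{-2}$, Lemma 9 and Markov's inequality give
$$\mathbb E_{\mathsf Q}|U\alpha-R|\le8\delta+\delta+3\delta=12\delta .$$

Two consequences follow. First, $U\bar\alpha\ge1-12\delta\ge1/4$, so Lemma 3 gives the stated cost.

Second, the accepted draft has density $\alpha/\bar\alpha$ with respect to $\mathsf Q$. Its total variation distance from $\mathsf P$ is at most
$$\tfrac12|1-U\bar\alpha|+\tfrac12\,\mathbb E_{\mathsf Q}|U\alpha-R|\le12\delta .$$
Drawing every block from $\mathsf P$ would produce an exact sample of $p$. Coupling the at most $d$ stages one after another gives $d_{\mathrm{TV}}(\nu,p)\le12d\delta\le\varepsilon$. ∎
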